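# A Sharp Threshold for the Simplex Algorithm on Countable-state Discounted Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The linear programming formulation of a countable-state discounted Markov decision process (MDP) contains a positive distribution $\beta$ on the states. The user chooses it, it has no effect on the optimal policies, and the simplex algorithm of Lee, Epelman, Romeijn, and Smith converges for every admissible choice. We ask whether it affects the speed. For $\beta(s)\propto\rho^s$ we find a sharp threshold $q$, determined by the discount factor and the size of the upward jumps. Above the threshold, the worst-case number of pivots needed for accuracy $\varepsilon$ is $\Theta(\log(1/\varepsilon))$. At the threshold it is $\log^2(1/\varepsilon)$, up to a factor $\log\log(1/\varepsilon)$. Below the threshold it grows like a power of $1/\varepsilon$, and on an explicit interval the exponent is exactly $\log\rho/\log q-1$. The policies converge on every instance if and only if $\rho>q$. The greatest improvement rule has the same threshold between polylogarithmic and power-law behavior. In particular, with a nonuniform $\beta$, that rule can take exponentially many pivots on finite MDPs with any fixed discount factor.

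## 1 Introduction

Inventory and queueing models without capacity limits lead to MDPs on the positive integers. Lee, Epelman, Romeijn, and Smith [7] formulated such an MDP as a countably-infinite linear program (CILP) and solved it by a simplex algorithm. Each pivot uses finite data and improves the policy, and the values converge to the optimum.

The right-hand side of the CILP is a distribution $\beta$ on the states. It is not part of the problem data: any positive distribution with a light enough tail will do, and an exponentially decaying one is suggested in [7]. However, $\beta$ also weights the reduced costs in the pivoting rule. On a finite state space one avoids this issue by taking $\beta$ uniform. On an infinite state space some rate of decay has to be chosen.

### 1.1 Motivation and Contribution

We ask: *how fast may $\beta$ decay before the simplex algorithm slows down?*

Suppose, for example, that the state rises by at most $M$ per period, the discount factor is $\alpha$, and $\beta(s)\propto\rho^s$. We show that the optimality gap falls geometrically in the number of pivots if $\rho^M>\alpha$. If $\rho^M<\alpha$ and $M\ge3$, there is an MDP on which it falls only like a power of the number of pivots. Thus an arbitrarily small change in an auxiliary parameter can slow the algorithm down exponentially.

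Theorem 3.1 gives the full result, allowing unbounded jumps and polynomially growing rewards. It also supplies, for this class of MDPs, the iteration bounds requested in Section 6 of [7]. Theorem 5.1 shows that the slowdown remains if one always takes the best adjacent extreme point, so it is not caused merely by the weighting of reduced costs.

### 1.2 Literature Review

The infinite-dimensional simplex methods of [2, 3, 7, 11] are proven to converge in value. Smith and Ryan [11] also obtain convergence of the iterates when the optimum is unique. We know of no earlier convergence rate for the algorithm of [7], and no study of its dependence on $\beta$.

For finite MDPs with uniform $\beta$ and a fixed discount factor, Ye [13] proved that Dantzig's rule is strongly polynomial. Scherrer [10] improved the bound by measuring progress at the pivot state. Kitahara and Mizuno [5] extended Ye's analysis to general linear programs and to the greatest improvement rule. Their bound involves the dimension and the ratio of the largest to the smallest basic variable, both of which are infinite here. Our upper bounds adapt three devices from these papers: charging pivots to suboptimal actions, measuring progress state by state, and comparing the gain of a pivot with the gap.

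Exponential lower bounds begin with Klee and Minty [6] and, for greatest improvement, Jeroslow [4]. Melekopoglou and Condon [8] gave one for policy improvement that follows a fixed ordering of the states. The two-state cell in Section 4.1 is essentially theirs. What we add is an infinite chain of cells, calibrated so that the pivot count matches the upper bound. Disser and Mosis [1] proved exponential bounds for Dantzig's rule and greatest improvement on total-reward MDPs. Zhong and Ye [14] did so for Howard's algorithm on deterministic MDPs, with a discount factor tending to one. Our discount factor is arbitrary and fixed.

### 1.3 Organization

Section 2 describes the model and the algorithm. Section 3 states the main theorem and proves the upper bounds, and Section 4 proves the lower bounds. Section 5 treats the greatest improvement rule, and Section 6 lists what remains open.

## 2 Countable-State MDP

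### 2.1 Problem Formulation

The states are $\mathcal S=\{1,2,\dots\}$, there are $A$ actions, and the discount factor is $\alpha\in(0,1)$. Action $a$ at state $s$ earns $r(s,a)$ and leads to $t$ with probability $p(t|s,a)$. Policies are stationary and deterministic. Fix an integer $m\ge0$ and a number $q\in(0,1)$.

**Assumption** *For all $s$ and $a$:*

**B1** $\ |r(s,a)|\le w(s)\triangleq s^m$;

**B2** $\ \alpha\sum_t p(t|s,a)\,q^{s-t}\le1$.

Let $V_\sigma$ be the expected total discounted reward of policy $\sigma$, let $V^\star$ be the optimal value function, and put $h_\sigma\triangleq V^\star-V_\sigma$. The Green function and the reduced costs of $\sigma$ are
$$G_\sigma(s,t)\triangleq\sum_{n\ge0}\alpha^nP^n_\sigma(t|s),\qquad \gamma_\sigma(s,a)\triangleq r(s,a)+\alpha\sum_tp(t|s,a)V_\sigma(t)-V_\sigma(s).$$

Throughout, $\beta(s)=(1-\rho)\rho^{s-1}$ with $\rho\in(0,1)$. The CILP of [7] maximizes $\sum_{s,a}r(s,a)x(s,a)$ over summable $x\ge0$ satisfying
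$$\sum_ax(s,a)-\alpha\sum_{t,a}p(s|t,a)x(t,a)=\beta(s)\quad\text{for }s\in\mathcal S.$$
Its extreme points correspond to policies, and the objective value of $\sigma$ is $\sum_s\beta(s)V_\sigma(s)$. A pivot changes the action at one state.

We write $c$ and $C$ for positive constants that depend only on $\alpha,q,\rho,m,A$ and may change from line to line. We also put $e_n\triangleq\sum_{t>n}q^tw(t)$, which is of order $q^nn^m$ for $n\ge1$.

### 2.2 Examples

Both examples of [7] satisfy B1 with $m=1$, after numbering the states from 1 and rescaling the rewards.

**Example 1** (Inventory) At most $M$ units are ordered per period, so the state rises by at most $M$. Hence B2 holds with $q=\alpha^{1/M}$.

**Example 2** (Queueing) Arrivals per period are Poisson with mean at most $\bar a$. The left side of B2 is at most $\alpha\exp(\bar a(1/q-1))$, so B2 holds with $q=\bar a/(\bar a+\log(1/\alpha))$.

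### 2.3 Background

**Lemma 2.1** *B1 and B2 imply Assumptions A1–A3 of [7], with constants depending only on $\alpha,q,m$. Moreover,*
$$G_\sigma(s,t)\le\frac{\min\{1,q^{t-s}\}}{1-\alpha}.\tag{1}$$

*Proof:* In Appendix A.

We may therefore use the following facts.

**Proposition 2.2** (cf. Section 6.10 of [9] and Proposition 4.2 of [7]) *There is an optimal policy $\sigma^\star$, and a constant $L\ge1$ depending only on $\alpha,q,m$ such that $G_\sigma w\le Lw$ for all $\sigma$. For any policies $\sigma$ and $\tau$,*
$$V_\tau(t)-V_\sigma(t)=\sum_iG_\tau(t,i)\,\gamma_\sigma(i,\tau(i)).\tag{2}$$

Put $\Delta\triangleq-\gamma_{\sigma^\star}\ge0$. Then (2) gives
$$h_\sigma(t)=\sum_iG_\sigma(t,i)\Delta(i,\sigma(i)),\qquad \Delta(t,\sigma(t))\le h_\sigma(t)\le2Lw(t).\tag{3}$$
It also shows that a pivot at $s$ with reduced cost $\gamma>0$ increases $h$ nowhere and decreases $h(s)$ by at least $\gamma$. In particular, $\gamma\le h_\sigma(s)\le 2Lw(s)$.

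Let $y^N_\sigma$ and $\gamma^N_\sigma$ be the values and reduced costs in the *$N$-state truncation*, in which the process stops on leaving $\{1,\dots,N\}$. With $\phi(s)\triangleq\sum_{t>N}G_\sigma(s,t)w(t)$, define
$$\delta(\sigma,s,a,N)\triangleq L\phi(s)+\alpha L\sum_{t\le N}p(t|s,a)\phi(t)+\alpha L\sum_{t>N}p(t|s,a)w(t).$$

**Proposition 2.3** (Lemmas 4.3 and 4.4 of [7]) *For $s\le N$, both $|y^N_\sigma(s)-V_\sigma(s)|$ and $|\gamma^N_\sigma(s,a)-\gamma_\sigma(s,a)|$ are at most $\delta(\sigma,s,a,N)$.*

The algorithm may be run with any policy-independent upper bound on $\delta$ that vanishes as $N\to\infty$. By (1) and B2, each of the three terms of $\delta$ is at most $Lq^{-s}e_N/(1-\alpha)$. We use
$$\bar\delta(s,N)\triangleq\frac{12L}{1-\alpha}\,q^{-s}e_N,\qquad\text{so that }\ \delta\le\bar\delta/4.\tag{4}$$

**The simplex algorithm of [7].** Given the policy $\sigma^k$, try $N=1,2,\dots$ in turn. For each $N$, find a nonbasic pair $(s,a)$ with $s\le N$ that maximizes $\beta(s)\gamma^N_{\sigma^k}(s,a)$. Stop at the first $N$, denoted $N(k)$, at which this pair satisfies $\gamma^N_{\sigma^k}(s,a)>\bar\delta(s,N)$. Pivot on it to obtain $\sigma^{k+1}$.

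By Lemma 4.10 of [7], a pivot is found if and only if $\sigma^k$ is not optimal. We write $h^k\triangleq h_{\sigma^k}$ and denote the optimality gap by $\Gamma^k\triangleq\sum_s\beta(s)h^k(s)$.

## 3 The Threshold

Let $K(\varepsilon)$ be the supremum of the number of iterations with $\Gamma^k>\varepsilon$, taken over all MDPs satisfying B1 and B2, all initial policies, and all ways of breaking ties. Put $\ell\triangleq\log(1/\varepsilon)$ and
$$\Lambda\triangleq q/\rho,\qquad \eta(\rho)\triangleq\frac{\log\rho}{\log q}-1,\qquad\text{so that }\Lambda=q^{-\eta}.$$
For $\rho<q$, consider the condition
$$1-q^{d-2}>\Lambda(1-\alpha),\qquad\text{where } d=\log2/\log\Lambda.\tag{5}$$
As $\rho\uparrow q$, the left side increases to 1 and the right side decreases to $1-\alpha$. So (5) holds exactly on a nonempty interval $(\rho_0,q)$.

**Theorem 3.1** *Let $A\ge3$. As $\varepsilon\downarrow0$, the following hold.*

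1. *If $\rho>q$, then $K(\varepsilon)=\Theta(\ell)$.*
2. *If $\rho=q$, then $c\,\ell^2\le K(\varepsilon)\le C\ell^2\log\ell$.*
3. *If $\rho_0<\rho<q$, then $K(\varepsilon)=\Theta\big((\ell^m/\varepsilon)^{\eta(\rho)}\big)$. If $\rho\le\rho_0$, this upper bound still holds, and the lower bound holds with exponent $\eta(\rho')$ for any fixed $\rho'\in(\rho_0,q)$.*

*If $\rho>q$, every state is pivoted at most $C$ times, and the policies converge pointwise to an optimal policy. If $\rho\le q$, there is an instance in which some state is pivoted infinitely often.*

### 3.1 What a Pivot Certifies

All three upper bounds follow from one inequality, in which the truncation no longer appears.

**Lemma 3.2** *Suppose the algorithm pivots from $\sigma$ on $(s,a)$, and let $\gamma=\gamma_\sigma(s,a)$. For every policy $\tau$ and state $t$,*
$$V_\tau(t)-V_\sigma(t)\le C\!\!\sum_{i:\,\tau(i)\ne\sigma(i)}\!\!\min\{1,q^{i-t}\}\min\{\rho^{s-i}\gamma,\,w(i)\}+\tfrac23q^{s-t}\gamma.\tag{6}$$

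*Proof:* Let $N$ be the truncation at which the pivot is accepted. Proposition 2.3 and (4) give $\gamma>\frac34\gamma^N_\sigma(s,a)>\frac34\bar\delta(s,N)$. Reading (4) as a definition of $\bar\delta(t,N)$ for all $t$, we obtain $\frac12\bar\delta(t,N)\le\frac23q^{s-t}\gamma$.

If $t>N$, the left side of (6) is at most $2Lw(t)\le2Lq^{-t}e_N\le\frac12\bar\delta(t,N)$.

If $t\le N$, it is at most $y^N_\tau(t)-y^N_\sigma(t)+\frac12\bar\delta(t,N)$. Apply (2) in the truncation, whose Green function is at most $G_\tau$. Terms with $\tau(i)=\sigma(i)$ vanish. For the others, the pivoting rule gives
$$\gamma^N_\sigma(i,\tau(i))\le\rho^{s-i}\gamma^N_\sigma(s,a)\le\tfrac43\rho^{s-i}\gamma,$$
and $|y^N_\sigma|\le Lw$ gives $\gamma^N_\sigma(i,\tau(i))\le Cw(i)$. Now use (1). □

### 3.2 Upper Bounds

In the next three proofs, $\sigma$, $s$, and $\gamma$ denote the policy, pivot state, and reduced cost of iteration $k$.

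**Proposition 3.3** *If $\rho>q$, every state is pivoted at most $C$ times, the policies converge to an optimal policy, and $K(\varepsilon)\le C\ell$.*

*Proof:* Since $q<\rho<1$, the series $\sum_{j\in\mathbb Z}\min\{1,q^j\}\rho^{-j}$ converges. Taking $\tau=\sigma^\star$ in (6) gives
$$h^k(t)\le(C\rho^{s-t}+q^{s-t})\gamma.\tag{7}$$

Next let $\tau$ agree with $\sigma$ on $W=\{i:|i-s|\le R\}$ and with $\sigma^\star$ elsewhere. If the constant $R$ is large enough, (6) gives $V_\tau(s)-V_\sigma(s)\le\frac56\gamma$. As $h^k(s)\ge\gamma$, it follows that $h_\tau(s)\ge\gamma/6$. By (1) and (3), some $i\in W$ has $\Delta(i,\sigma(i))\ge c\gamma$. By (3) and (7), also $\Delta(i,\sigma(i))\le C\gamma$.

Charge the pivot to the pair $(i,b)$, where $b=\sigma(i)$. A pivot at $s$ charged to $(i,b)$ occurs when $h^k(s)\le C\Delta(i,b)$, and it decreases $h(s)$ by at least $c\Delta(i,b)$. So there are at most $C$ such pivots. Only $(2R+1)A$ pairs can be charged from $s$, which proves the first claim.

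Using (7) for $t\le s$ and (3) for $t>s$, we get $\Gamma^k\le Cs^{m+1}\rho^s$. Thus $\Gamma^k>\varepsilon$ forces $s\le C\ell$, and $K(\varepsilon)\le C\ell$. Finally, the limit policy uses only actions with $\Delta=0$ by (3), so it is optimal. □

**Proposition 3.4** *If $\rho=q$, then $K(\varepsilon)\le C\ell^2\log\ell$.*

*Proof:* Put $g=q^s\gamma$ and $H^k(t)=q^th^k(t)$. Multiplying (6) by $q^t$ gives, for every $n\ge1$,
$$q^t(V_\tau(t)-V_\sigma(t))\le Cg\,\big(1+\#\{i\le n:\tau(i)\ne\sigma(i)\}\big)+Ce_n.\tag{8}$$
Hence $H^k\le C(ng+e_n)$. Using (3) beyond $n$, we get $\Gamma^k\le C_1n^2(g+e_n)$ for a constant $C_1$.

Fix the least $n\ge2$ with $C_1n^2(2L+1)e_n\le\varepsilon$, so that $n\le C\ell$. If $\Gamma^k>\varepsilon$, then $g>2Le_n$. Since $g\le2Lq^sw(s)$, this implies $s\le n$. Sort these iterations into classes $z/2<g\le z$, where $z$ is a power of 2. There are $O(n)$ nonempty classes.

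Consider the first iteration $k$ of class $z$, and let
$$U_z=\{i\le n:\ q^i\Delta(i,\sigma(i))>z/n\}.$$
Let $\tau$ agree with $\sigma^\star$ on $U_z$ and beyond $n$, and with $\sigma$ elsewhere. By (1) and (3), $q^th_\tau(t)\le Cz$. Adding (8) gives $H^k\le Cz(1+|U_z|)$. Every pivot of the class decreases $H$ by more than $z/2$ at one of the first $n$ states. So the class contains at most $Cn(1+|U_z|)$ pivots.

For $i\in U_z$ and $b=\sigma(i)$ we have $z/n<q^i\Delta(i,b)\le H^k(i)\le Cnz$. A given pair $(i,b)$ satisfies these bounds for $O(\log n)$ values of $z$. Therefore $\sum_z|U_z|\le Cn\log n$, and the total number of pivots is $O(n^2\log n)$. □

**Proposition 3.5** *If $\rho<q$, then $K(\varepsilon)\le C(\ell^m/\varepsilon)^\eta$.*

*Proof:* Put $g=\rho^s\gamma$, so that $\Gamma^k-\Gamma^{k+1}\ge cg$. Since $\sum_t\beta(t)q^{-t}<\infty$, summing (6) against $\beta$ with $\tau=\sigma^\star$ gives
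$$\Gamma^k\le C\sum_i\min\{\Lambda^ig,\,q^iw(i)\}+Cq^s\gamma\le C_2(\Lambda^ng+e_n)\quad\text{for all }n\ge1.$$
Here we used $q^s\gamma\le\Lambda^ng$ if $s\le n$, and $q^s\gamma\le2Le_n$ otherwise. Enlarge $C_2$ so that $\Gamma^1\le2C_2e_0$ for every instance.

While $2C_2e_n<\Gamma^k\le2C_2e_{n-1}$, each pivot gains at least $c\Lambda^{-n}e_n$. Since $e_{n-1}\le Ce_n$, this lasts for at most $C\Lambda^n$ iterations. Sum these bounds up to the least $n$ with $2C_2e_n\le\varepsilon$. That $n$ satisfies $q^{-n}\le C\ell^m/\varepsilon$, and $\Lambda^n=(q^{-n})^\eta$. □

The pivot count also controls the running time, because the truncations stay small.

**Proposition 3.6** *For every $\rho$ and all small $\varepsilon$, if $\Gamma^k>\varepsilon$ then $N(k)\le C\ell$.*

*Proof:* In Appendix B.

## 4 Lower Bounds

For part 1 of Theorem 3.1, make every state absorbing, with reward $-1$ for the initial action and $0$ for the others. Then $\Gamma^k\ge\beta(k)$, so $K(\varepsilon)\ge c\,\ell$.

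For the other parts we use a diagonal rescaling, as in Veinott [12]:
$$\hat p(t|s,a)=\alpha q^{s-t}p(t|s,a),\qquad\hat r(s,a)=q^sr(s,a),\qquad\hat y(s)=q^sV_\sigma(s).$$
The evaluation equations become $\hat y=\hat r+\hat P\hat y$, and B2 says that $\hat p$ is substochastic. The algorithm ranks pivots by their *score*, which is $\Lambda^{-s}$ times the scaled reduced cost in the current truncation.

In all constructions, state 1 is absorbing and receives all unassigned probability. Unspecified rewards are zero, and actions are duplicated as needed to make $A$ per state.

Let $0<\theta,\mu\le1$. An action at $s$ has *type $(\theta,\mu)$* if it puts scaled weight $1-\theta$ on $s$ and scaled weight $\theta\mu\,\pi(t)$ on $t$, where $\pi$ is a distribution on higher states. If $\pi$ is supported on $t\ge s+d'$, this defines probabilities satisfying B2 provided that
$$\theta(1-q^{d'})\ge1-\alpha,\qquad\theta(1-\mu)\ge q^{s-1}.\tag{9}$$
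Indeed, the assigned probability is at most $(1-\theta+\theta q^{d'})/\alpha\le1$, and state 1 adds scaled weight at most $q^{s-1}$.

If such an action has scaled reward $-\theta z$, we call $-z+\mu\sum_t\pi(t)\hat y(t)$ its *offer*. The offer of the basic action equals $\hat y(s)$, and the scaled reduced cost of any action is $\theta\,(\text{offer}-\hat y(s))$.

In this section the only downward transitions go to state 1. Consequently, *truncating at $N$ is the same as erasing the rewards beyond $N$*.

### 4.1 Below the Threshold

**Proposition 4.1** *Let $\rho'\in(\rho_0,q)$. There is an MDP with three actions such that, for every $\rho\le\rho'$, the algorithm needs $\Omega((\ell^m/\varepsilon)^{\eta(\rho')})$ pivots to reach accuracy $\varepsilon$ and pivots infinitely often at one state.*

*Proof:* *Construction.* Let $\Lambda'=q/\rho'$ and $d=\log2/\log\Lambda'$. Condition (5) implies $d>2$. For $j\ge1$ and a large integer $s_0$, put
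$$u_j=s_0+\lfloor jd\rfloor,\quad v_j=u_j+1,\quad \mu_j=1-q^{u_j/2},\quad z_j=q^{u_j}u_j^m,\quad\theta_j=\Lambda'^{\,\lfloor jd\rfloor-jd}\prod_{i<j}\mu_i^2.$$

State $v_j$ has one action, of type $(1,\mu_j)$, with $\pi$ uniform on $\{u_{j+1},v_{j+1}\}$. State $u_j$ has three actions of type $(\theta_j,\mu_j)$:

- action $+$ has $\pi$ concentrated on $u_{j+1}$;
- action $-$ has $\pi$ concentrated on $v_{j+1}$;
- action $0$ has the uniform $\pi$ and scaled reward $-\theta_jz_j$.

As $s_0\to\infty$, $\prod_i\mu_i\to1$. So for large $s_0$, condition (5) gives (9) with $d'=d-2$, and the $z_j$ are decreasing. B1 holds, and $V^\star=0$.

Put $b_j=\theta_j\Lambda^{-u_j}$. If $\rho=\rho'$, then $b_{j+1}/b_j=\mu_j^2/2$, and decreasing $\rho$ decreases this ratio. Hence
$$b_{j+1}<\mu_jb_j/2.\tag{10}$$

*The pivots.* Let $D_j=\hat y(u_j)-\hat y(v_j)$. The offers of actions $+$, $-$, and $0$ exceed $\hat y(v_j)$ by $\mu_jD_{j+1}/2$, $-\mu_jD_{j+1}/2$, and $-z_j$, respectively.

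Start with action $0$ everywhere. Assume inductively that, for some $n$, action $0$ is used exactly at the $u_j$ with $j\ge n$. Then $D_j=-z_j$ for $j\ge n$, and $D_j=\pm\mu_jD_{j+1}/2$ for $j<n$. In particular $0<|D_j|\le z_j$. Let $i\le n$ be the least index with $D_i<0$. We claim that the next pivot is at $u_i$.

If $N<u_n$, all truncated values vanish and no score is positive. If $N\ge u_n$, truncation leaves $D_j$ unchanged when $u_j\le N$ and makes it zero otherwise. The best score at a state $u_j\le N$ is then

- nonpositive, if $D_j>0$;
- equal to $2b_j|D_j|$ and attained by exchanging $+$ and $-$, if $D_j<0$ and $j<n$;
- between $b_j|D_j|$ and $2b_j|D_j|$, if $j\ge n$.

By (10), the sequence $b_j|D_j|$ is strictly decreasing, and from $j=n$ on it more than halves at each step. So the best score is at $u_i$, whichever $N$ is accepted. This proves the claim and preserves the inductive hypothesis.

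*The count.* Let $I=\sum_{j:D_j>0}2^{j-1}$, which is initially zero. A pivot at $u_i$ leaves $D_j$ unchanged for $j>i$. If $i<n$, it reverses the signs of $D_1,\dots,D_i$, which adds one to $I$. If $i=n$, it either does the same or changes no sign, and in the latter case the next pivot adds one to $I$. Thus $I$ runs through all nonnegative integers, and $u_1$ is pivoted infinitely often.

A pivot at $u_{J+1}$ requires $I\ge2^J-1$. So for $k\le2^J$, the policy $\sigma^k$ uses action $0$ at $u_{J+1}$ and $u_{J+2}$. The numbers $Z_j=\min\{-\hat y(u_j),-\hat y(v_j)\}$ then satisfy $Z_j\ge\mu_jZ_{j+1}$ and $Z_{J+1}\ge\mu_{J+1}z_{J+2}/2$. Therefore
$$q^{u_1}h^k(u_1)\ge\tfrac12z_{J+2}\prod_{j\le J+1}\mu_j\qquad\text{for }k\le2^J.\tag{11}$$
Since $q^d=2^{-1/\eta(\rho')}$, we get $\Gamma^k=\Omega(2^{-J/\eta(\rho')}J^m)$ for $k\le2^J$. Take the largest $J$ for which this bound exceeds $\varepsilon$. □

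Inequality (11) concerns the value at one fixed state. So the slowdown is not an effect of measuring the error with $\beta$. It also occurs within the smaller class of Example 1's jump bound.

**Corollary 4.2** *If $M\ge3$ and $\rho^M<\alpha$, there is an MDP with upward jumps at most $M$ on which $\Gamma^k\ge ck^{-C}$ for all $k$.*

*Proof:* Take $q=\alpha^{1/M}$, so that a deterministic jump by $M$ has scaled weight 1. In the construction above, set $\theta_j=1$, $\mu_j=\alpha$, and $u_{j+1}=u_j+2+RM$. Let the actions at $u_j$ and $v_j$ lead to $u_j+2$ and $u_j+3$, from which $R$ deterministic jumps by $M$ reach $u_{j+1}$ and $v_{j+1}$, respectively.

These are valid probabilities, no jump exceeds $M$, and the formulas for the offers are unchanged. Since $\Lambda>1$, (10) holds for large $R$. So (11) holds, and its right side is at least exponential in $-J$. □

### 4.2 At the Threshold

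**Proposition 4.3** *If $\rho=q$, there is an MDP on which the algorithm needs $\Omega(\ell^2)$ pivots to reach accuracy $\varepsilon$ and pivots infinitely often at one state.*

*Proof:* Choose $\theta\in(1-\alpha,1)$ and an integer $d\ge3$ with $q^d<\theta<1-q^d$ and $\theta(1-q^{d-2})\ge1-\alpha$. For $j\ge1$ put
$$u_j=s_0+jd,\quad v_j=u_j+1,\quad t_j=u_j+2,\quad\mu_j=1-q^{u_j/2},\quad z_j=q^{u_j+1}.$$

Actions of type $(\theta,\mu_j)$ lead from $u_j$ to $u_{j+1}$ and from $v_j$ to $v_{j+1}$, forming two *lanes*. State $t_j$ chooses between $u_{j+1}$ and $v_{j+1}$ by actions of type $(1,\mu_j)$. *Toll $j$* is a second action, located at $u_j$ for odd $j$ and at $v_j$ for even $j$, with the same transitions as the first and scaled reward $-\theta z_j$. Take $s_0$ so large that (9) holds and $(1-q^d)\prod_j\mu_j>\theta$. The initial policy pays every toll.

Suppose that exactly the tolls $j\ge n$ are being paid. If toll $n$ lies beyond the truncation, no score is positive. Otherwise, removing toll $j\ge n$ has score $\theta z_j$, and restoring a toll has negative score. The difference between the two offers at $t_j$ is an alternating sum over the remaining tolls beyond $j$ that lie within the truncation. Each term of this sum is at most $q^d$ times the previous one. It follows that:

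- for $j\ge n$, a pivot at $t_j$ has score at most $q^dz_n<\theta z_n$;
- for $j<n$, leaving the lane of toll $n$ has score at least $(1-q^d)z_n\prod_i\mu_i>\theta z_n$, and entering it has negative score.

So the algorithm turns all of $t_1,\dots,t_{n-1}$ away from the lane of toll $n$, and then removes that toll. These states now point to the lane of toll $n+1$, and each of them is pivoted again.

Thus $t_1$ is pivoted infinitely often, and toll $n+1$ survives at least $n(n-1)/2$ pivots. While it survives, $\Gamma^k\ge cq^{nd}$. □

This completes the proof of Theorem 3.1. The lower bounds did not use the particular form of $\bar\delta$. They hold for every bound allowed in [7], and also with exact reduced costs.

### 4.3 Examples (continued)

The algorithm converges geometrically in Example 1 whenever $\rho>\alpha^{1/M}$, and in Example 2 whenever $\rho>\bar a/(\bar a+\log(1/\alpha))$.

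Three of the numerical instances in [7] have $\alpha=0.9$ and $M=4$, so $q\approx0.974$. Over all MDPs satisfying B1 and B2 with these parameters, the choice $\rho=0.98$ gives $K(\varepsilon)=\Theta(\ell)$. The choice $\rho=0.9$ satisfies (5) and gives $K(\varepsilon)=\Theta((\ell/\varepsilon)^3)$.

## 5 The Greatest Improvement Rule

The greatest improvement rule performs a pivot with the largest increase in the objective. We treat it as an idealized rule with exact evaluations. A best pivot exists at any nonoptimal policy because, by (1) and (2), the possible gain at $s$ tends to zero as $s\to\infty$. Define $K_{\rm GI}(\varepsilon)$ in the same way as $K(\varepsilon)$.

This rule is invariant under rescaling of the variables. It also credits a pivot at a distant state with all the flow arriving there, so Section 4.1 does not apply to it. The lower bound below instead places the decisive pivots at states that the current policy never enters from elsewhere.

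**Theorem 5.1** *Let $A\ge2$. If $\rho\ge q$, then $K_{\rm GI}(\varepsilon)=O(\ell^3)$. If $\rho<q$, then $K_{\rm GI}(\varepsilon)=\Omega(\varepsilon^{-c})$.*

*Proof:* Let $\rho\ge q$ and $g=\sup_{i,b}\rho^i\gamma_{\sigma^k}(i,b)$. The next pivot gains at least $cg$. By (1), $\sum_t\beta(t)G_{\sigma^\star}(t,i)\le Ci\rho^i$. So (2) gives
$$\Gamma^k\le C\sum_ii\min\{g,\rho^iw(i)\}\le Cn^2g+Cn^{m+1}\rho^n.$$
Choose $n=O(\ell)$ so that the last term is at most $\varepsilon/2$. While $\Gamma^k>\varepsilon$, each pivot then removes a fraction $c/\ell^2$ of the gap, which proves the upper bound. The lower bound is proven in Appendix C. □

The instances in Appendix C use only finitely many states.

**Corollary 5.2** *For every $\alpha\in(0,1)$ and $n\ge1$, there are a two-action MDP with $4n+7$ states, a positive initial distribution, and an initial policy from which the greatest improvement rule makes at least $2^n$ pivots.*

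With uniform $\beta$ and fixed $\alpha$, the same rule is strongly polynomial [5, 13].

## 6 Discussion and Future Research

The practical conclusion is to choose $\beta$ so that it decays more slowly than $q^s$. With that choice, accuracy $\varepsilon$ requires $O(\log(1/\varepsilon))$ pivots and the data of $O(\log(1/\varepsilon))$ states.

Three questions remain. At $\rho=q$, our bounds differ by a factor $\log\log(1/\varepsilon)$. For $\rho\le\rho_0$, and for greatest improvement below the threshold, we have not determined the exact exponent. Finally, the lower bounds are worst-case results, and we do not know whether the structure of particular inventory or queueing models permits a smaller $\rho$.

## A Proof of Lemma 2.1

Let $S_n$ be the state at time $n$. By B2, $\alpha^nq^{-S_n}$ is a nonnegative supermartingale under any Markov policy. Hence $\alpha^JP^J(t|s)\le\min\{\alpha^J,q^{t-s}\}$, and
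$$\alpha^J\sum_tP^J(t|s)w(t)\le w(s)\Big(\alpha^J+\sum_{i\ge1}\min\{\alpha^J,q^i\}(1+i)^m\Big).$$
The factor in parentheses is finite for $J=1$, which is A2. It is less than one for large $J$, which is A3. Assumption A1 is B1.

Let $T$ be the hitting time of $t$ from $s$. Optional stopping gives $E[\alpha^T]\le\min\{1,q^{t-s}\}$. Since $G_\sigma(s,t)=E[\alpha^T]G_\sigma(t,t)$ and $G_\sigma(t,t)\le1/(1-\alpha)$, inequality (1) follows. □

## B Proof of Proposition 3.6

Let $\omega=\max\{\rho,q\}$, and suppose that truncation $N$ is rejected in iteration $k$. Then for all $i\le N$ and all actions $b$,
$$\rho^i\gamma^N_{\sigma^k}(i,b)\le\max_{s\le N}\rho^s\bar\delta(s,N)\le C\omega^NN^m.$$
Use this bound in the proof of Lemma 3.2 with $\tau=\sigma^\star$, and split the sum at an index $n\le N$. This gives $h^k(t)\le C\rho^{-n}\omega^NN^m+Cq^{-t}e_n$. Applying it for $t\le n$, and (3) for $t>n$, we obtain
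$$\Gamma^k\le C\rho^{-n}\omega^NN^m+Cn^{m+1}\omega^n.$$
Taking $n$ to be a small fixed fraction of $N$, rounded up, gives $\Gamma^k\le C\exp(-cN)$. Apply this with $N=N(k)-1$. □

## C Proof of the Lower Bound in Theorem 5.1

*Construction.* Since $\rho<q$, we can choose an integer $d\ge4$ such that $\mu\triangleq(1-\alpha)q^{d+3}$ satisfies
$$\rho^{d-1}<\alpha^2\mu/32.\tag{12}$$
For $0\le j\le n+1$, *cell $j$* consists of four consecutive states $t_j^+,t_j^-,u_j,v_j$, starting at $(j+1)d$. We work with unscaled quantities. State 1 again absorbs all unassigned probability, including all probability from cell $n+1$. The only nonzero reward is 1, earned at $u_{n+1}$.

For $j\le n$, the *move with parameter $x$* goes to $u_{j+1}$ with probability $\mu(\frac12+\frac x{16})$ and to $v_{j+1}$ with probability $\mu(\frac12-\frac x{16})$. The actions are as follows.

- The *relay* $t_j^\pm$ is either *closed* ($x=0$) or *open* ($x=\pm1$).
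- State $u_j$ *selects* one of its two relays and goes there with probability 1.
- State $v_j$ uses $x=\frac12$ or $x=-\frac12$, with both probabilities multiplied by $\alpha$.

In cell 0 we keep only one action per state. B2 holds because $\alpha(\mu q^{-d-3}+1)=\alpha(2-\alpha)\le1$.

Let $D_j=V_\sigma(u_j)-V_\sigma(v_j)$, so that $D_{n+1}=1$. If $x_j$ and $x'_j$ are the parameters of the selected relay and of $v_j$, then
$$D_j=\alpha^2\mu\,(x_j-x'_j)D_{j+1}/16,\qquad|x_j-x_j'|\in\{\tfrac12,\tfrac32\}.$$
So under every policy, the numbers $E_j\triangleq\alpha\mu|D_{j+1}|/16$ satisfy
$$\alpha^2\mu/32\le E_{j-1}/E_j\le3\alpha^2\mu/32.\tag{13}$$

*Ordering the gains.* Let $X(s)=\sum_t\beta(t)G_\sigma(t,s)$. No state other than 1 can be revisited, so a pivot at $s$ leaves $X(s)$ unchanged and gains $X(s)$ times its reduced cost. An improving pivot in cell $j$ therefore gains

- $X(t)E_j$ at a relay $t$;
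- $\alpha X(v_j)E_j$ at $v_j$;
- $\alpha X(u_j)E_j$ or twice that amount at $u_j$.

Here $X(t)=\beta(t)+\alpha X(u_j)$ for the selected relay, and $X(t)=\beta(t)$ for the other. Call an improving pivot *hidden* if it is at an unselected relay, and *visible* otherwise.

Put $T_j=X(t_j^+)+X(t_j^-)+\alpha X(v_j)$. For $j\ge1$, both $X(u_j)$ and $X(v_j)$ are at least $\alpha\mu T_{j-1}/4$. By (13),
$$T_jE_j\ge\alpha\min\{X(u_j),X(v_j)\}E_j>2T_{j-1}E_{j-1}.$$
So visible gains in cell $j$ lie in $(2T_{j-1}E_{j-1},\,2T_jE_j]$, and these intervals increase with $j$. By (12) and (13), $\beta(t_j^+)E_j<\beta(t_{j-1}^-)E_{j-1}$. So hidden gains decrease with $j$ and are less than $T_0E_0$.

Consequently, *the rule takes a visible pivot in the highest cell that has one. If there is none, it takes a hidden pivot in the lowest cell that has one.*

*Counting.* Let $e$ be the sign of $D_{j+1}$. We distinguish two configurations of cell $j$, both with $x'_j=e/2$.

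- The cell is *settled* if $t_j^e$ is open and selected and $t_j^{-e}$ is closed. Then $D_j>0$, and the cell has no improving pivot.
- The cell is *armed* if both relays are closed and $t_j^{-e}$ is selected. Then $D_j<0$, and the only improving pivot in the cell is the hidden one that opens $t_j^e$.

Start with cells $1,\dots,n$ armed, choosing their actions from cell $n$ downward. Suppose each of these cells is settled or armed, and let $j$ be the lowest armed one. The rule opens $t_j^e$ and then selects it. Cell $j$ is now settled, and $D_j$ has changed sign.

If $j>1$, cell $j-1$ now has three visible pivots: reversing $v_{j-1}$, closing the selected relay $t$, and selecting the other relay. The second gains $(\beta(t)+\alpha X(u_{j-1}))E_{j-1}$. The third gains only $\alpha X(u_{j-1})E_{j-1}$, and it stops being improving once the second is made. So the next two pivots are the first and the second, in some order. They leave cell $j-1$ armed, with $D_{j-1}$ changed from positive to negative. The same argument applies in turn to cells $j-2,\dots,1$.

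Reading settled as 1 and armed as 0, this round adds one to an $n$-digit binary number. There are $2^n-1$ rounds, each with at least two pivots. By (13), every pivot gains at least $\alpha\beta(v_n)E_0\ge c^n$. Hence $\Gamma^k\ge c^n$ for $k\le2^n$, which proves the lower bound.

For Corollary 5.2, keep only state 1, cells $0,\dots,n$, and the states $u_{n+1}$ and $v_{n+1}$. The deleted states lead only to state 1, so deleting them and renormalizing $\beta$ does not change the order of the gains. □
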